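# The Extension Complexity of Simultaneous Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous matching for two constraint sets $X_1,X_2$ and a set $D$ of $d$ values is an edge set that is a matching on both $X_1\times D$ and $X_2\times D$. Elbassioni, Katriel, Kutz and Mahajan showed that the natural linear program for this problem is not half-integral. We ask how large an exact linear program for the complete bipartite graph must be, when auxiliary variables are allowed. Let $s$ be the smallest of $|X_1\cap X_2|$, $|X_1\setminus X_2|$ and $|X_2\setminus X_1|$, and let $m$ be the minimum of $d$ and the second smallest. For $1\le s\le m$ we prove that $(2m/s)^{\Omega(s)}$ inequalities are necessary, even for computing unweighted optima within an additive error of $1/2$. If the intersection is not larger than both differences, this is tight up to the constant in the exponent and a polynomial factor. In contrast, for polynomially bounded integer weights, a randomised algorithm finds the optimum value in time $2^s$ times a polynomial.

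## 1 Introduction

Bipartite matching has an ideal linear program: the degree constraints alone describe the convex hull of the solutions. In constraint programming, this gives an exact linear model of one *AllDifferent* constraint. It is natural to ask what such a model costs when two of these constraints overlap.

Let $X=X_1\cup X_2$ be a set of $n$ variables and $D$ a set of $d$ values. A set $M\subseteq X\times D$ is a *simultaneous matching* if $M\cap(X_i\times D)$ is a matching for $i=1,2$. It is *perfect* if it covers $X$. Elbassioni, Katriel, Kutz and Mahajan [7, 13] introduced this notion for $k$ constraint sets. They proved that, already for $k=2$, finding a largest simultaneous matching in a given graph is APX-hard.

They also considered the convex hull $P_I\subseteq\mathbb R^{X\times D}$ of all simultaneous matchings of the complete bipartite graph. They showed that its relaxation by degree constraints can have a vertex with coordinates $1/3$ and $2/3$. Madarasi [14] later identified cases, among them trees, in which the degree constraints do suffice. We study how far the relaxation can be repaired in general.

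We use the following notation. The variables fall into three *regions*: the *shared* region $X_1\cap X_2$, the *red* region $X_1\setminus X_2$ and the *green* region $X_2\setminus X_1$. By symmetry, we assume that the red region is at least as large as the green one. Put

$$s=\text{size of the smallest region},\qquad m=\min\{d,\ \text{size of the second smallest region}\}.$$

For $E\subseteq X\times D$, let $\mathrm{Opt}(E)$ be the size of a largest simultaneous matching contained in $E$. A polytope $Q\supseteq P_I$ is *half-exact* if

$$\max_{z\in Q}\sum_{e\in E}z_e\le \mathrm{Opt}(E)+\tfrac12\qquad\text{for all }E\subseteq X\times D. \tag{1}$$

In particular, $P_I$ is half-exact. The *extension complexity* $\mathrm{xc}(Q)$ is the least number of facets of a polytope that projects onto $Q$.

If $s=0$, the constraint sets are disjoint or nested, and $P_I$ is a bipartite matching polytope. Thus $s$ measures the distance from ordinary matching. Enumerating the values used by the smallest region gives a formulation of size $\binom ds\cdot O(nd)$.

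There is good reason to hope for size $f(s)\cdot\mathrm{poly}(n,d)$ instead. Matchings with $s$ edges in a general graph have formulations of this kind [12]. Moreover, for polynomially bounded integer weights, one can optimise over $P_I$ in randomised time $2^s\mathrm{poly}(n,d)$ (Proposition 2).

We show in Sections 2 and 3 that no such formulation exists: for $1\le s\le m$, every half-exact polytope has extension complexity $(2m/s)^{\Omega(s)}$. No complexity assumption is needed. Section 4 gives a formulation of size $(2em/s)^s\cdot O(nd^2)$ when the shared region is not larger than the red one.

For example, for two constraints that have $d$ variables each and share $s$ of them, where $1\le s\le d/2$, we obtain

$$\mathrm{xc}(P_I)=\binom ds^{\Theta(1)}.$$

So enumeration is optimal up to a constant power. With $s=\lfloor\log_2 d\rfloor$, the unweighted problem is solvable in randomised polynomial time, yet its linear programs need $d^{\Omega(\log d)}$ inequalities.

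The closest earlier results concern other polytopes. Rothvoss [17] proved an exponential lower bound for non-bipartite matching. It has been extended to approximations [5], to exact bipartite matching [11] and, in a recent preprint, to semidefinite formulations [15]. Sinha [18] proved a tight bound of binomial type for the odd-set inequalities of small sets. In his setting the inequalities are small, whereas in ours the hard part of the solution is small. Gajarský, Hliněný and Tiwary [8] ruled out formulations of fixed-parameter size for independent sets, where the problem itself is W[1]-hard. We know of no earlier lower bound for $P_I$ in which the exponent of $d$ grows with $s$.

Our proof uses several known ideas. Comparing solutions with one, three and five violations, and bounding an intersecting family, comes from Rothvoss [17], in the form used by Sinha [18]. Revealing one side of each coordinate goes back to Razborov [16], and we use the ordered version of Barak et al. [2]. Göös, Jain and Watson [9] compose a parity contradiction with gadgets. What we add is a factorisation lemma for sparse expanding gadgets, and a construction in which one variable drives such a gadget.

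## 2 A lower bound for two constraint sets

We prove the following theorem. We have made no attempt to optimise its constant.

**Theorem 1.** *There is an absolute constant $c>0$ such that, whenever $1\le s\le m$, every half-exact polytope $Q$ satisfies $\mathrm{xc}(Q)\ge(2m/s)^{cs}$. In particular, this holds for $Q=P_I$.*

We rely on the factorisation theorem [19, 4]. Given finitely many points of $Q$ and finitely many inequalities valid for $Q$, the matrix of their slacks is a sum of at most $\mathrm{xc}(Q)+1$ non-negative matrices of rank one.

### 2.1 A factorisation lemma

Let $0<\lambda<1$. A *$\lambda$-coupling* of finite sets $\mathcal A,\mathcal B$ is a distribution $\nu$ on $\mathcal A\times\mathcal B$ with uniform marginals such that

$$|\mathbb E_\nu[f(x)g(y)]-\mathbb Ef\,\mathbb Eg|\le\lambda\|f\|_2\|g\|_2$$

for all real functions $f,g$. Norms are taken with respect to the uniform distributions. Equivalently, the operator $g\mapsto\mathbb E_\nu[g\mid x]$ has norm at most $\lambda$ on functions of mean zero. Singular values multiply under tensor products, so a product of $\lambda$-couplings is a $\lambda$-coupling.

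If $A\subseteq\mathcal A$ and $B\subseteq\mathcal B$ have densities $\alpha$ and $\beta$, then

$$|\nu(A\times B)-\alpha\beta|\le\lambda\sqrt{\alpha\beta}. \tag{2}$$

Hence two $\lambda$-couplings of the same sets differ by at most $2\lambda$ on every *rectangle* $A\times B$.

For $h\ge0$, let $H$ be the graph on $V=V_1\cup\dots\cup V_5$ in which each class has $2h+1$ vertices and $V_a$ is completely joined to $V_{a+1}$. Class indices are taken modulo 5. Since $|V|$ is odd, a matching $N$ of $H$ leaves a number $u(N)\ge1$ of vertices uncovered.

For each $a$, let $\nu_a$ be a $\lambda$-coupling of $\mathcal A,\mathcal B$, and let $\nu'_a$ be a $\lambda$-coupling of $\mathcal A^2,\mathcal B^2$. A matching $N$ defines a distribution $\mu_N$ on $\mathcal A^V\times\mathcal B^V$ through the following independent choices:

- For an uncovered vertex $v\in V_a$, draw $(x_v,y_v)$ from $\nu_a$.
- For an edge $vw\in N$ with $v\in V_a$ and $w\in V_{a+1}$, draw $((x_v,x_w),(y_v,y_w))$ from $\nu'_a$.

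**Lemma 1.** *There is an absolute constant $\lambda_0>0$ such that the following holds for $\lambda\le\lambda_0$. Let $\Omega\subseteq\mathcal A^V$ have density $\delta>0$. Suppose that non-negative functions $F_j$ on $\mathcal A^V$ and $G_j$ on $\mathcal B^V$ satisfy*

$$\sum_{j=1}^rF_j(x)G_j(y)=\mathbf 1_\Omega(x)\left(u(N)-\tfrac12\right) \tag{3}$$

*for every matching $N$ of $H$ and every $(x,y)$ in the support of $\mu_N$. Then*

$$r\ge\frac{\delta}{50}\left(\frac{\lambda^{-1/1400}}2\right)^{h+1}.$$

The proof is given in Section 3.

### 2.2 The gadgets

**Proposition 1.** *There is an absolute constant $q_0\ge32$ with the following property. Let $q\ge q_0$ be prime, and let $\sigma=10h+5$, with an integer $h\ge0$, satisfy $\sigma\le s$ and $2\sigma q^3\le m$. Then every half-exact polytope $Q$ has $\mathrm{xc}(Q)\ge q^{\sigma/60000}$.*

**Proof.** We use the graph $H$ with $|V|=\sigma$. We shall let $y$ describe a graph $E_y$ that is infeasible for a parity reason, and $x$ a simultaneous matching $M_x$. Under $\mu_N$, the set $M_x\cap E_y$ will miss exactly $u(N)$ of the variables of $E_y$. We first treat the case in which the shared region has size $s$.

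**Curves and labels.** For large $q$, there is a partition of $\mathbb F_q$ into four sets $\Xi_\gamma$, $\gamma\in\{0,1\}^2$, such that

$$|\Xi_\gamma|\ge q/5,\qquad\Big|\sum_{\xi\in\Xi_\gamma}e^{2\pi\mathrm i(\alpha\xi+\beta\xi^2)/q}\Big|\le2q^{2/3}\quad\text{for all }(\alpha,\beta)\in\mathbb F_q^2\setminus\{0\}. \tag{4}$$

Indeed, assign each $\xi$ to a class uniformly and independently. The expected sum is $q/4$ for $(\alpha,\beta)=0$. Otherwise it has modulus at most $\sqrt q/4$, by the formula for Gauss sums. By Hoeffding's inequality, the real or imaginary part deviates by more than $q^{2/3}$ with probability at most $4\exp(-2q^{1/3})$. A union bound over the $4q^2$ sums gives (4).

For $o\in\mathbb F_q^2$, define the *curve*

$$C(o)=\{o+(\xi,\xi^2):\xi\in\mathbb F_q\}.$$

Curves with distinct origins are graphs of distinct monic quadratics, so they have at most one common point. On $C(o)$, the point $o+(\xi,\xi^2)$ has *label* $\gamma$ if $\xi\in\Xi_\gamma$. Note that the label of a point depends on the curve. For $i\in\{1,2\}$ and $\beta\in\{0,1\}$, let $q_{i,\beta}\ge1$ be the number of points of a curve whose label has $i$-th bit $\beta$. The *parity* of a label is the sum of its bits modulo 2.

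Give the vertices $v$ in $V_1,\dots,V_5$ the labels $\ell(v)=00,01,00,01,10$, respectively. Adjacent vertices then have different labels.

**Variables and values.** For each $v\in V$, take a shared variable $b_v$, called a *chooser*, and a separate copy of $\mathbb F_q^2$ whose points are values. Points and curves indexed by $v$ always lie in this copy.

Take also a set $W_1$ of red variables and a set $W_2$ of green variables, called *collectors*. The set $W_i$ consists of

- $q_{i,\beta}-1$ *local collectors of bit $\beta$*, for each curve in each copy and each $\beta\in\{0,1\}$;
- a *pool* $\Pi_i$ of $2\sigma q^2$ further collectors.

Thus $|W_i|=\sigma q^2(q-2)+2\sigma q^2=\sigma q^3\le m$, and enough variables and values are available.

**The graphs.** Let $\mathcal B=\mathbb F_q^2\times\Pi_1\times\Pi_2$, and write $y_v=(o_v,\rho_{v,1},\rho_{v,2})$. Call $y\in\mathcal B^V$ *valid* if all the collectors $\rho_{v,i}$ are distinct. For valid $y$, the graph $E_y$ has the following edges, with labels read on the curves $C(o_v)$:

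1. The chooser $b_v$ is joined to the points of $C(o_v)$ whose label differs in parity from $\ell(v)$.
2. Each local collector of $C(o_v)$ in $W_i$ of bit $\beta$ is joined to the points of $C(o_v)$ with $i$-th bit $\beta$.
3. The collector $\rho_{w,i}$ is joined to all points, on any of the $\sigma$ curves $C(o_v)$, with $i$-th bit $1-\ell_i(w)$.

Let $n'$ be the number of variables incident with $E_y$. We claim that

$$\mathrm{Opt}(E_y)\le n'-1. \tag{5}$$

Suppose that a simultaneous matching in $E_y$ covers all $n'$ variables. Let $\gamma(v)$ be the label of the point taken by $b_v$. For each $i$, the $\sigma(q-1)$ collectors of $W_i$ that occur in $E_y$ must take exactly the $\sigma(q-1)$ remaining points of the curves. Counting those with $i$-th bit 1 gives

$$\sigma q_{i,1}-\sum_v\gamma_i(v)=\sigma(q_{i,1}-1)+\sum_v(1-\ell_i(v)).$$

Hence $\sum_v\gamma_i(v)=\sum_v\ell_i(v)$ for $i=1,2$, and so

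$$\sum_{v\in V}\big(\gamma_1(v)+\gamma_2(v)-\ell_1(v)-\ell_2(v)\big)=0.$$

By rule 1, this is a sum of an odd number of odd terms. The contradiction proves (5).

**The solutions.** Let $\mathcal A$ be the set of triples $(t,\pi_1,\pi_2)$ with $t\in\mathbb F_q^2$ and $\pi_i:\mathbb F_q\to\Pi_i$. Write $x_v=(t_v,\pi_{v,1},\pi_{v,2})$. Let $\Omega$ consist of those $x\in\mathcal A^V$ for which all the collectors $\pi_{v,i}(\xi)$ are distinct. Its density satisfies

$$\delta\ge\left(1-\frac1{2q}\right)^{2\sigma q}\ge4^{-\sigma}.$$

For $x\in\Omega$, construct $M_x$ as follows. Assign $t_v$ to $b_v$. For each $\gamma$ and each $\xi\in\Xi_\gamma$, the curve $C(t_v-(\xi,\xi^2))$ passes through $t_v$ and gives it the label $\gamma$. For $i=1,2$, match the local collectors of this curve in $W_i$ to distinct points of the curve other than $t_v$, respecting the $i$-th bit and using a fixed rule. Exactly one point other than $t_v$ is left, and its $i$-th bit is $1-\gamma_i$. Assign it to $\pi_{v,i}(\xi)$.

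The $q$ curves through $t_v$ are otherwise disjoint, and no pool collector is used twice. So $M_x$ is a simultaneous matching. In this way a single chooser acts on $q$ curves at once.

**The couplings.** Define a distribution $\nu^\gamma$ on $\mathcal A\times\mathcal B$ as follows. Choose $(t,\pi_1,\pi_2)\in\mathcal A$ and $\xi\in\Xi_\gamma$ uniformly and independently, and pair the triple with

$$\big(t-(\xi,\xi^2),\ \pi_1(\xi),\ \pi_2(\xi)\big)\in\mathcal B.$$

Both marginals are uniform. Let $Tg=\mathbb E_{\nu^\gamma}[g\mid t,\pi_1,\pi_2]$. Given $g$ of mean zero, write $g=g_0+g_1$, where $g_0(o)$ is the average of $g(o,\cdot,\cdot)$.

On $g_0$, the operator $T$ acts as a convolution on $\mathbb F_q^2$, so (4) gives $\|Tg_0\|_2\le10q^{-1/3}\|g_0\|_2$. For fixed $t$, the function $Tg_1$ is an average of $|\Xi_\gamma|$ independent terms of mean zero. Hence $\|Tg_1\|_2^2=\|g_1\|_2^2/|\Xi_\gamma|$. For large $q$, it follows that $\nu^\gamma$ is a $\lambda$-coupling with $\lambda=q^{-1/4}\le\lambda_0$.

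Put $\nu_a=\nu^{\ell(v)}$ for $v\in V_a$. To define $\nu'_a$, let $v\in V_a$ and $w\in V_{a+1}$, and let $i$ be the first position in which their labels differ. Exchange the $i$-th bits of $\ell(v)$ and $\ell(w)$ to obtain labels $\gamma(v)$ and $\gamma(w)$. Draw $(x_v,y_v)$ from $\nu^{\gamma(v)}$ and, independently, $(x_w,y_w)$ from $\nu^{\gamma(w)}$. Finally, exchange $\rho_{v,i}$ and $\rho_{w,i}$. The last step is a bijection of $\mathcal B^2$, so $\nu'_a$ is a $\lambda$-coupling.

**The slack.** Let $(x,y)$ lie in the support of $\mu_N$, with $x\in\Omega$. Then $y$ is valid, and $C(o_v)$ passes through $t_v$ for every $v$. So $M_x$ matches every local collector of $E_y$ along an edge of $E_y$.

The same holds for each $\rho_{w,i}$. It receives the point left on a curve $C(o_v)$ on which $t_v$ has $i$-th bit $\ell_i(w)$, because pool collectors and label bits were exchanged together.

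The label of $t_v$ on $C(o_v)$ equals $\ell(v)$ if $N$ misses $v$. Otherwise it differs from $\ell(v)$ in exactly one bit. So the edge $b_vt_v$ lies in $E_y$ if and only if $N$ covers $v$. Therefore

$$|M_x\cap E_y|=n'-u(N). \tag{6}$$

**The case of a small green region.** If the shared region has more than $s$ variables, then the green region has size $s$, and we change the roles as follows. The choosers are green variables, $W_1$ consists of shared variables, and $W_2$ consists of *values*. Each point $p$ is still a value and has a red variable $\bar p$ as its *twin*. This uses $\sigma q^2+\sigma q^3\le m$ values and at most $m$ variables from each of the two larger regions.

In $E_y$ and $M_x$, replace every edge between $W_2$ and a point by the corresponding edge to its twin. Add to $E_y$ the edges $\bar pp$ for all points of the curves $C(o_v)$, and add to $M_x$ the edges $\bar t_vt_v$. Again let $n'$ count the variables incident with $E_y$.

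The value $t_v$ is now used by one red and one green variable, so $M_x$ is a simultaneous matching. For $(x,y)$ as above, it matches every twin in $E_y$ along an edge of $E_y$. Thus (6) still holds.

To check (5), suppose that all variables of $E_y$ are covered. The choosers take $\sigma$ points, and the shared collectors take the other $\sigma(q-1)$. The $\sigma q$ twins must then use all $\sigma$ chosen points and all $\sigma(q-1)$ collectors of $W_2$ in $E_y$. A point is adjacent to no twin but its own. So these collectors are matched exactly to the twins of the unchosen points, and the same parity count gives a contradiction.

**Conclusion.** In both cases, (1) and (5) show that $\sum_{e\in E_y}z_e\le n'-\frac12$ is valid for $Q$. By (6), its slack at $M_x$ is $u(N)-\frac12$ on the support of $\mu_N$.

Apply the factorisation theorem to all $x\in\Omega$ and all valid $y$, and extend the factors by zero. This gives (3) with $r=\mathrm{xc}(Q)+1$. Since $h+1\ge\sigma/10$, Lemma 1 yields, for large $q$,

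$$\mathrm{xc}(Q)+1\ge\frac{4^{-\sigma}}{50}\left(\frac{q^{1/5600}}2\right)^{\sigma/10}.$$

If $q_0$ is large enough, the right side is at least $q^{\sigma/60000}+1$ for every $\sigma\ge5$. $\square$

**Perfect matchings.** If $|X_1|,|X_2|\le d$, Proposition 1 also holds for polytopes that satisfy (1) and are only required to contain the *perfect* simultaneous matchings. Every value used by $M_x$ is used by a variable of $X_1$. We can therefore assign unused values to the rest of $X_1$, and then assign values not used by $X_2$ to the remaining green variables. This preserves (6), since $M_x$ already covers all variables of $E_y$ for the pairs in question.

### 2.3 Proof of Theorem 1

Let $L=16q_0^3$ and $s^*=\min\{s,m/L\}$. Since $m\ge s$, we have $s^*\ge s/L$.

If $s^*<5$, then $s<5L$. The polytope $P_I$ contains zero and all unit vectors, so

$$\mathrm{xc}(Q)\ge\dim Q=nd\ge2m\ge(2m/s)^{s/(5L)}.$$

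Otherwise, let $\sigma\le s^*$ be the largest integer congruent to 5 modulo 10. Then $\sigma\ge s^*/3\ge s/(3L)$. The number $(m/(2\sigma))^{1/3}$ is at least $2q_0$. Let $q$ be the largest prime not exceeding it. By Bertrand's postulate, $q\ge q_0\ge32$ and $q^3\ge m/(16s)$, so $q^4\ge2m/s$. Proposition 1 gives

$$\mathrm{xc}(Q)\ge(2m/s)^{s/(720000L)}.$$

Thus $c=1/(720000L)$ works in both cases. $\square$

## 3 Proof of the factorisation lemma

Put $\eta=1/200$, $\theta=\lambda^{1/3}$ and $\kappa=\lambda^{1/7}$. Choose $\lambda_0$ so that every $\lambda\le\lambda_0$ satisfies

$$2\lambda\le\eta^2\theta^2,\qquad 2\theta/\kappa^2+\lambda/\kappa\le\eta. \tag{7}$$

We must show that

$$\Delta:=\frac r\delta\,(2\kappa^\eta)^{h+1}\ge\frac1{50}.$$

We first pass from the factorisation to rectangles on a single pentagon of $H$. We then show that large sections of these rectangles cannot account for all the mass that (3) requires, and that small sections contribute little unless $r$ is large.

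### 3.1 Restriction to a pentagon

A *frame* consists of the following data for each $a$:

- a *centre* $c_a\in V_a$;
- an ordered list of $h$ edges between $V_a$ and $V_{a+1}$;
- a number $k_a\in\{0,\dots,h\}$.

The $5h$ listed edges must form a matching $N_0$ that misses exactly the centres.

Choose a frame uniformly, and sample the coordinates on the edges of $N_0$ from their couplings. In list $a$, reveal the $x$-coordinates on the first $k_a$ edges and the $y$-coordinates on the others. Let $Z$ consist of the frame and the revealed coordinates.

Write $\omega=(x_C,y_C)\in\mathcal A^5\times\mathcal B^5$ for the coordinates at the centres, and identify $a$ with the pentagon edge $c_ac_{a+1}$. For a matching $K$ of the pentagon, let $\mu_K$ be the law of $\omega$ under $\mu_{N_0\cup K}$. The law of $Z$ does not depend on $K$, and $\omega$ is independent of $Z$.

The unrevealed $x$- and $y$-coordinates of $N_0$ lie on different edges, so they are independent given $Z$. Consequently,

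$$\mathbb E[F_j(x)G_j(y)\mid Z,\omega]=\tilde F_j(x_C)\,\tilde G_j(y_C), \tag{8}$$

where $\tilde F_j=\mathbb E[F_j\mid Z,x_C]$ and $\tilde G_j=\mathbb E[G_j\mid Z,y_C]$ depend on $Z$ but not on $K$.

For $\alpha,\beta>0$, define the rectangle

$$R(Z,j,\alpha,\beta)=\{\tilde F_j>\alpha\}\times\{\tilde G_j>\beta\}.$$

Integrating its indicator over $\alpha$ and $\beta$ gives $\tilde F_j\tilde G_j$. For a function $\Phi$ of rectangles, abbreviate

$$\int\Phi(R)\,dR=\frac1\delta\,\mathbb E_Z\sum_j\int_0^\infty\!\!\int_0^\infty\Phi(R(Z,j,\alpha,\beta))\,d\alpha\,d\beta.$$

Since $x$ is uniform under every $\mu_N$, equations (3) and (8) give

$$\int\mu_K(R)\,dR=\tfrac92-2|K|. \tag{9}$$

Fix a rectangle $R$ and a pentagon edge $a$. Fixing the coordinates of $\omega$ at the three centres outside $a$ leaves a *section* of $R$, which is a rectangle $A\times B\subseteq\mathcal A^2\times\mathcal B^2$. Put

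$$\varphi_a(\omega)=(\nu_a\otimes\nu_{a+1})(A\times B),\qquad\varphi'_a(\omega)=\nu'_a(A\times B).$$

By (2), these numbers differ by at most $2\lambda$. Let

$$R_a=\{\omega\in R:\varphi_a(\omega)\ge\theta\}.$$

### 3.2 Large sections

The coordinates outside $a$ have the same law under $\mu_{\{a\}}$ and $\mu_\emptyset$. By (7), we have $\varphi'_a\le(1+\eta)\varphi_a$ whenever $\varphi_a\ge\theta$. Hence

$$\mu_{\{a\}}(R_a)\le\mu_\emptyset(R_a)+\eta\,\mu_\emptyset(R). \tag{10}$$

Next, for disjoint pentagon edges $a$ and $b$, we claim that

$$\mu_\emptyset(R_a\cap R_b)\le\mu_{\{a,b\}}(R)+\eta\,\mu_\emptyset(R). \tag{11}$$

Condition on the coordinates at the fifth centre. Let $\psi$ and $\psi'$ be the conditional measures of $R$ under $\mu_\emptyset$ and $\mu_{\{a,b\}}$. By (2), $|\psi-\psi'|\le2\lambda$.

Now $\varphi_a$ depends only on the coordinates at $b$, and $\varphi_b$ only on those at $a$. Under $\mu_\emptyset$ they are therefore independent, and each has mean $\psi$. By Markov's inequality, the conditional $\mu_\emptyset$-measure of $R_a\cap R_b$ is at most $\min\{\psi,\psi^2/\theta^2\}$.

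If $\psi\le\eta\theta^2$, this is at most $\eta\psi$. Otherwise (7) gives $2\lambda\le\eta\psi$, so it is at most $\psi'+\eta\psi$. Averaging over the fifth centre proves (11).

Any $k$ edges of a pentagon include at least $k-2$ pairs of disjoint edges: for $k=3,4,5$ they include at least $1,3,5$ such pairs. Applying this at each $\omega\in R$ gives

$$\sum_a\mu_\emptyset(R_a)\le2\mu_\emptyset(R)+\sum_{\{a,b\}}\mu_\emptyset(R_a\cap R_b),$$

where the last sum ranges over the five pairs of disjoint edges. Combine this with (10) and (11), and integrate using (9):

$$\sum_a\int\mu_{\{a\}}(R_a)\,dR\le(2+10\eta)\cdot\tfrac92+5\cdot\tfrac12=\tfrac{23}2+45\eta. \tag{12}$$

### 3.3 Small sections

We show that, for each $a$,

$$\int\mu_{\{a\}}(R\setminus R_a)\,dR\le\tfrac52(3\eta+2\Delta). \tag{13}$$

Write $(x_*,y_*)\in\mathcal A^2\times\mathcal B^2$ for the coordinates of $\omega$ at the edge $a$, and $A\times B$ for the section through $\omega$. Call $\omega\in R$ *left-thin* if $\nu'_a(A\mid y_*)<\kappa$, and *right-thin* if $\nu'_a(B\mid x_*)<\kappa$.

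**Points that are not thin.** Consider a section with $\varphi_a<\theta$, so that $\varphi'_a\le2\theta$. Its points that are thin on neither side form the rectangle $A'\times B'$, where

$$A'=\{x_*\in A:\nu'_a(B\mid x_*)\ge\kappa\},\qquad B'=\{y_*\in B:\nu'_a(A\mid y_*)\ge\kappa\}.$$

Both sets have density at most $\varphi'_a/\kappa$. By (2) and (7),

$$\nu'_a(A'\times B')\le(\varphi'_a/\kappa)^2+\lambda\varphi'_a/\kappa\le\eta\varphi'_a.$$

By (9), these points contribute at most $\frac52\eta$ to (13).

**Thin points.** Fix $Z$, $j$, $y_*$ and the coordinates at the three centres outside $a$. As $\alpha$ varies, the sections $A\subseteq\mathcal A^2$ of $\{\tilde F_j>\alpha\}$ form a finite chain. Let $U$ be its largest member with $\nu'_a(U\mid y_*)<\kappa$. Such a member exists because the chain contains the empty set.

Every left-thin point has $x_*\in U$. Integrating over $\alpha,\beta$ and using (8), we see that left-thin points contribute at most

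$$\frac1\delta\sum_j\mathbb E\big[F_j(x)G_j(y)\,\mathbf 1[x_*\in U]\big]. \tag{14}$$

The expectation is over the frame and over $(x,y)\sim\mu_N$, where $N=N_0\cup\{c_ac_{a+1}\}$.

Insert $c_ac_{a+1}$ into list $a$ at position $I=k_a+1$, obtaining a list $e_1,\dots,e_{h+1}$. Let $\Gamma$ consist of this list, the three other centres, and the other four lists with their numbers $k_b$. Frames correspond bijectively to pairs $(\Gamma,I)$. So $I$ is uniform on $\{1,\dots,h+1\}$ and independent of $\Gamma$. The matching $N$ is determined by $\Gamma$ alone.

Fix $\Gamma$ and $j$. Let $U_i$ be the set $U$ for the frame $(\Gamma,i)$, and let $J_j$ count the indices $i$ with $x_{e_i}\in U_i$.

The set $U_i$ is determined by $y$ and the $x$-coordinates outside $e_i,\dots,e_{h+1}$. These data also determine whether $x_{e_{i'}}\in U_{i'}$ for every $i'<i$. Given these data, $x_{e_i}$ has law $\nu'_a(\cdot\mid y_{e_i})$, so it lies in $U_i$ with probability less than $\kappa$. Thus any $k$ specified events $x_{e_i}\in U_i$ hold together with probability at most $\kappa^k$. A union bound gives

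$$\mu_N\big(J_j\ge\eta(h+1)\big)\le(2\kappa^\eta)^{h+1}.$$

After averaging over $I$, expression (14) becomes

$$\frac1\delta\,\mathbb E_\Gamma\sum_j\mathbb E_{\mu_N}\left[F_j(x)G_j(y)\,\frac{J_j}{h+1}\right].$$

Since $u(N)=3$, equation (3) gives $\sum_j\mathbb E_{\mu_N}[F_jG_j]=\frac52\delta$, and $F_jG_j\le\frac52$ on the support of $\mu_N$. So the outcomes with $J_j<\eta(h+1)$ contribute at most $\frac52\eta$, and the others at most $\frac52\Delta$.

For right-thin points, exchange the roles of $x$ and $y$ and traverse the list backwards. This works because, within the list, the frame $(\Gamma,i)$ reveals $y$ only on $e_{i+1},\dots,e_{h+1}$. The contribution is again at most $\frac52(\eta+\Delta)$. This proves (13).

Finally, (9) gives $\sum_a\int\mu_{\{a\}}(R)\,dR=\frac{25}2$. With (12) and (13), we obtain

$$\tfrac{25}2\le\tfrac{23}2+45\eta+\tfrac{25}2(3\eta+2\Delta).$$

Hence $25\Delta\ge1-82.5\,\eta>\frac12$, and Lemma 1 follows. $\square$

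## 4 Upper bounds

### 4.1 An extended formulation

The next bound uses the random-partition method, applied to extended formulations in [12].

**Theorem 2.** *Let $1\le s\le m$. Then $\mathrm{xc}(P_I)\le\binom ds\cdot O(nd)$. If the shared region is not larger than the red one, then also $\mathrm{xc}(P_I)\le(2em/s)^s\cdot O(nd^2)$.*

**Proof.** Denote the shared and green regions by $Y$ and $Y'$, in an order such that $|Y|=s$. For $S\subseteq D$, let $P_S$ be the convex hull of the simultaneous matchings in which $Y$ uses only values in $S$ and $Y'$ only values outside $S$.

No value is now available to both shared and green variables. Split each value available to green variables into a red and a green copy. This identifies $P_S$ with a bipartite matching polytope, which has $O(nd)$ facets. By Balas's theorem [1], the convex hull of $k$ such polytopes has extension complexity $O(knd)$. Taking all sets $S$ of size $s$ proves the first bound.

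If $m=d$, the second bound follows from the first. Otherwise the hypothesis gives $|Y'|=m$. Include each value in $S$ independently with probability $s/(s+m)$. For disjoint $T,T'\subseteq D$ with $|T|\le s$ and $|T'|\le m$,

$$\Pr[T\subseteq S,\ T'\cap S=\emptyset]\ge\Big(\frac s{s+m}\Big)^s\Big(\frac m{s+m}\Big)^m\ge\Big(\frac s{2em}\Big)^s.$$

There are at most $3^d$ such pairs, and $3^de^{-2d}<1$. So some family of $\lceil2d(2em/s)^s\rceil$ sets $S$ separates all of them. The corresponding polytopes $P_S$ together contain every simultaneous matching. $\square$

When the shared region is strictly the largest and $m$ is much smaller than $d$, Theorems 1 and 2 can leave a larger gap. We do not close it here.

### 4.2 Optimisation in time $2^s$

The following is an application of standard determinant techniques; see [3, 6] and, for list colouring of graphs close to a clique, [10]. We include it to show that Theorem 1 is a limitation of linear formulations rather than of algorithms.

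**Proposition 2.** *Given $E\subseteq X\times D$ with weights in $\{0,\dots,w_{\max}\}$, the maximum weight of a simultaneous matching in $E$ can be computed with error probability at most $1/3$ in time $2^s\,\mathrm{poly}(n,d,w_{\max})$.*

**Proof.** Let $Y$ be a shared or green region of size $s$. Add values until $d\ge n$. Add red variables until $|X_1|=d$ and, if $Y$ is shared, green variables until $|X_2|=d$. Complete the graph with edges of weight zero. Every original solution extends to a perfect one, so it suffices to optimise over perfect simultaneous matchings.

For a variable $b$ and a value $p$, put $a_{bp}=\zeta_{bp}\tau^{w(bp)}$ and $f_p=\sum_{b\in Y}u_ba_{bp}$, where $\zeta_{bp}$, $\tau$ and $u_b$ are indeterminates. If $Y$ is shared, let $A_1$ and $A_2$ be the matrices $(a_{bp})$ of the red and green variables, and put

$$\Phi=\det\begin{pmatrix}\mathrm{diag}(f_p)&A_2^{\mathsf T}\\A_1&0\end{pmatrix}.$$

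In each term, the red and green variables use the same $d-s$ values, and every other value contributes a factor $f_p$. If $Y$ is green, let $\Phi$ be the determinant of the $X_1\times D$ matrix with entries $a_{bp}$ in shared rows and $a_{bp}(1+f_p)$ in red rows.

In either case, the coefficient of $\prod_{b\in Y}u_b$ in $\Phi$ is

$$\sum_M\pm\,\tau^{w(M)}\prod_{e\in M}\zeta_e,$$

summed over the perfect simultaneous matchings $M$. Its degree in $\tau$ is the optimum. By the Schwartz–Zippel lemma, this degree is preserved with probability at least $2/3$ when the $\zeta_e$ are chosen at random from a sufficiently large prime field of polynomial size.

Let $\Phi_s$ be the part of $\Phi$ of degree $s$ in the $u_b$. The required coefficient equals $\sum_{J\subseteq Y}(-1)^{s-|J|}\Phi_s(\mathbf 1_J)$. Each of these $2^s$ polynomials in $\tau$ can be computed in polynomial time by evaluating determinants and interpolating. $\square$
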